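# Controllability of complex networks: a threshold for certifying optimal input placement with short control chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortening the longest control chain is a structural heuristic for lowering the energy needed to control a network. Minimizing the number of inputs when this chain may have at most $\ell$ links is NP-hard. We study when the minimum can be found and certified in directed Erdős–Rényi networks with $N$ nodes and sufficiently large constant average degree $c$. All results hold with high probability. Let $h=\lceil c/\ln c\rceil$. For $\ell\le h$, branch-and-bound on the variables of the known integer program needs exponentially many steps to certify the minimum even within a factor of order $\ln c$. This remains true if it prunes with sum-of-squares relaxations of degree $\delta N$, for some $\delta(c,\ell)>0$. When $\ell\ln c\le c/2$, the factor is of order $\ell\ln c$, which the plain linear relaxation already attains. For $\ell\ge h+3$, we give an algorithm that finds and certifies the exact minimum in time $O(N^{3/2})$. Only two chain lengths separate the two regimes.

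## 1 Introduction

Structural controllability turns the selection of input nodes into a matching problem [1,2]. A smallest input set can be very expensive to operate, and the energy is strongly influenced by the longest control chain (LCC), the largest distance from the inputs to a node [3]. Alizadeh, Pósfai and Ghasemi therefore asked for the smallest input set that ensures controllability with an LCC of length at most $\ell$ [4]. They proved NP-completeness and proposed two methods. The first is an integer linear program (ILP), which they could solve only for small networks. The second is a leaf-removal algorithm, which proves its answer optimal if it leaves no core. Their simulations of Erdős–Rényi (ER) networks suggest that, for $\ell\ge3$, the core emerges at average degree $c=e$, as it does for matching alone.

Here we ask how far exact methods for this problem can be improved. For ER networks of large constant average degree, we locate the limit at $\ell\approx c/\ln c$. For shorter chains, we prove that ILP solvers cannot get close to certifying the optimum in subexponential time, even with very strong relaxations. For slightly longer chains, we solve the problem exactly, at degrees far beyond $e$. The location has a simple explanation. About $e^{-c}N$ nodes have no incoming link and must be inputs, and each reaches about $c^\ell$ nodes. The threshold is where these forced inputs begin to cover the network.

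Section 2 fixes the model and reviews earlier work. Section 3 states the lower bound, Sec. 4 describes the algorithm, and Sec. 5 draws consequences. We discuss limitations in Sec. 6. Complete proofs are in the Supplementary Information.

## 2 Problem setup and background

Let $G$ be a directed network on a set $V$ of $N$ nodes. We write $\Gamma(Y)$ for the set of predecessors of the nodes in $Y$. A *source* is a node without predecessors. The *ball* $B(v)$ consists of the nodes that reach $v$ in at most $\ell$ steps, including $v$. A node set is *matchable* if its members can be assigned distinct predecessors. Following Ref. [4], an input set $S$ is *valid* if it satisfies two conditions.

- **Controllability:** $V\setminus S$ is matchable.
- **Chain length:** $S$ meets every ball.

The smallest size of a valid set is $N_{\rm i}(\ell)$. The number of nodes left unmatched by a maximum matching is $N_{\rm M}$.

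From now on, each ordered pair of nodes is a link independently with probability $p=c/N$. *With high probability* (w.h.p.) refers to $N\to\infty$ with $c$ and $\ell$ fixed. We allow self-loops. They are absent with probability tending to $e^{-c}>0$, so the results also hold without them. Throughout, $c\ge c_0$ for a sufficiently large absolute constant $c_0$, and
$$h=\lceil c/\ln c\rceil,\qquad \Lambda=\ell\ln c .$$

The two conditions have mostly been studied separately. Leaf removal for matching leaves an extensive core above $c=e$ [5]. Its analogue for directed domination, the second condition with $\ell=1$, was found to do so above $c\approx1.852$ [6]. The domination number of undirected random graphs of growing degree is known asymptotically [7]. Denat et al. proved an exponential lower bound for one branch-and-bound algorithm for domination in sparse random graphs [8], and Arpino et al. determined linear programming gaps for random hitting sets of growing size [9]. Closest to our lower bound, Kunisky and Yu used graph lifts to show that the trivial bound on the domination number of a random regular graph is the best efficiently certifiable one, assuming a conjecture on detecting lifts [10]. Our lower bound is unconditional within a specified class of methods, and it covers all chain lengths up to the threshold.

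## 3 Limits of integer linear programming

The ILP of Ref. [4] has a binary variable $e_{u\to v}$ for each link. With $x_v=1-\sum_{u\in\Gamma(v)}e_{u\to v}$, it minimizes $\sum_vx_v$ subject to
$$x_v\ge0,\qquad 1-\sum_we_{v\to w}\ge0,\qquad \sum_{w\in B(v)}x_w-1\ge0\qquad(v\in V).\tag{1}$$

An exact solver must prove that no smaller solution exists. A *certificate of degree $D$* for the bound $N_{\rm i}(\ell)\ge b$ is a binary tree whose internal vertices branch on link variables. Each leaf carries an identity
$$\sum_vx_v-b=\sum_i\Pi_if_i^2,\tag{2}$$
valid for all binary vectors that agree with the branch. Each $\Pi_i$ is a possibly empty product of at most $D$ left-hand sides from (1), and each $f_i$ is a real polynomial of degree at most $D$. The *size* of the certificate is the number of tree vertices.

By duality, $D=1$ includes ordinary branch-and-bound with linear programming bounds, under any rule for choosing the branching variable. Larger $D$ includes the Sherali–Adams and sum-of-squares hierarchies.

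**Theorem 1.** *There is an absolute constant $a>0$ with the following property. For $c\ge c_0$ and $1\le\ell\le h$, there is $\delta=\delta(c,\ell)>0$ such that w.h.p. every certificate of degree at most $\delta N$ for a bound*
$$b\ge\frac{N_{\rm i}(\ell)}{a\ln c}$$
*has size at least $e^{\delta N}$. If $\ell\ln c\le c/2$, the same holds for $b\ge N_{\rm i}(\ell)/(a\,\ell\ln c)$.*

The proof, in Sec. S2, uses the method of Grigoriev, Schoenebeck and Tulsiani for random linear constraints [11–13]. That method needs constraints that overlap very little, whereas balls overlap heavily when $\ell\ge2$. We overcome this by contracting a breadth-first forest, which selects a few representatives from each ball.

## 4 Exact algorithm

For long chains, we keep only a small part of the matching condition. We solve the resulting relaxed problem exactly and then test the discarded part.

### 4.1 One-sided leaf removal

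Start with $P=\emptyset$ and apply the following rule as long as possible. It is one half of the Karp–Sipser rule [5], also known as hypergraph collapse [14].

- **Rule:** If a node $v$ has exactly one predecessor $w$ outside $P$, add $w$ to $P$ and call $v$ its partner.

The final $P$ is the smallest set to which the rule does not apply, so it does not depend on the order of the steps. Let $L=\{v:\Gamma(v)\subseteq P\}$. Join two nodes of $L$ if they share a predecessor, and call the resulting components *blocks*. Partners are distinct and lie in $L$, so every block $Y$ satisfies $|\Gamma(Y)|\le|Y|$.

### 4.2 Relaxed minimum input problem

Call a node *uncovered* if its ball contains no source, and let $U$ be the set of uncovered nodes. The relaxed problem asks for a smallest $S$ such that $L\setminus S$ is matchable and $S$ meets $B(v)$ for every $v\in U$. Merge these balls and the blocks whenever they overlap, and call the resulting sets *clusters*. Each constraint of the relaxed problem involves only one cluster.

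- **Step 1:** Solve the relaxed problem exactly in each cluster. If a single uncovered node solves a cluster, choose such a node.
- **Step 2:** Let $S$ be the union of these solutions. Return $S$ if $V\setminus S$ is matchable, and report failure otherwise.

Every valid set solves the relaxed constraints, so $|S|\le N_{\rm i}(\ell)$. The set $S$ contains all sources, and hence meets every ball. Therefore, on any network, a returned set is optimal.

### 4.3 Performance of the algorithm

**Theorem 2.** *For $c\ge c_0$ and $\ell\ge h+3$, w.h.p. the algorithm returns a minimum valid input set in time $O(N^{3/2})$. Moreover, w.h.p. the exact bound $b=N_{\rm i}(\ell)$ has a certificate of size one and degree $O(\ln N)$. The implied constants depend on $c$ and $\ell$.*

The proof, in Sec. S3, has two parts. First, all clusters have logarithmic size, by a counting argument in the spirit of Beck [15]. Second, the LCC constraint itself makes Step 2 succeed. The part of the matching problem left by leaf removal is almost exactly balanced, which is the origin of control bimodality [16,17]. The additional inputs forced by the LCC constraint release enough predecessors to match this part completely.

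## 5 Results

### 5.1 Number of input nodes

The factor $\ell\ln c$ in Theorem 1 is optimal.

**Proposition 3.** *If $c\ge c_0$ and $\Lambda\le c/2$, then w.h.p.*
$$\tfrac1{80}\Lambda c^{-\ell}N\le N_{\rm i}(\ell)\le5\Lambda c^{-\ell}N,$$
*and the linear relaxation of (1) has value at least $c^{-\ell}N/200$.*

In this range, subexponential branching and relaxations of degree $\delta N$ improve on a single linear program by at most an absolute constant factor.

### 5.2 Role of local structure

Randomization experiments indicate that the degree sequence strongly influences $N_{\rm i}(\ell)$ [4]. For short chains, however, even complete local information does not determine its order of magnitude.

**Proposition 4.** *If $c\ge c_0$ and $\ell\le h$, then w.h.p. there is a network $\widetilde G$ whose minimum fraction of inputs is at least $a\ln c$ times smaller than that of $G$. The two networks have the same degree distribution and, up to $o(1)$, the same distribution of neighborhoods of every fixed radius.*

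Hence the barrier of order $\ln c$ also applies to any lower bound that is valid for all networks and is a sum of bounded contributions from neighborhoods of fixed radius.

## 6 Conclusion

In ER networks of large constant degree, certifying the LCC-constrained minimum changes from exponentially hard at $\ell=h$ to easy at $\ell=h+3$, within the class of certificates (2). For a prescribed large $\ell$, the change occurs at average degree $(1+o(1))\,\ell\ln\ell$.

The chain lengths $h+1$ and $h+2$ remain open. The constant $c_0$ in our proofs is very large, so the theorems do not cover the small degrees simulated in Ref. [4]. Theorem 1 does not exclude all polynomial-time algorithms, and it does not prevent a heuristic from finding a good input set without proving its quality.

# Supplementary Information

## S1 Size of the minimum input set

We use three standard facts.

First, if a property depends only on a neighborhood of bounded radius, the fraction of nodes that have it converges in probability to its probability on the tree with independent Poisson($c$) in- and out-degrees. The property may refer to a fixed set of $\rho N+O(1)$ nodes, which becomes an independent marking of the tree. We call this *local convergence*.

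Second, $N_{\rm M}/N$ converges in probability to $\zeta-1+(1+c\zeta)e^{-c\zeta}$, where $\zeta$ is the smallest solution of $\zeta=\exp(-ce^{-c\zeta})$ [5,18]. This limit is at most $\zeta\le1.5e^{-c}$, so w.h.p.
$$N_{\rm M}\le2e^{-c}N.\tag{S1}$$

Third, if $z_0\ge\rho$ and $z_j\ge1-e^{-cz_{j-1}}$, then
$$1-z_j\le\exp\left[-\left(\frac1{c-1}+\frac1{\rho c^j}\right)^{-1}\right]\qquad(j\ge1).\tag{S2}$$
Indeed, $1-e^{-t}\ge t/(1+t)$ gives $1/z_j\le1+1/(cz_{j-1})$. By iteration, $1/(cz_{j-1})\le1/(c-1)+1/(\rho c^j)$.

**Lemma S1.** *Let $\ell\le h$. The following hold w.h.p.*

1. *For a fixed $s\in[c^{-\ell}/100,\,1/100]$, every set of at most $sN$ nodes reaches at most $20c^ksN$ nodes within $k$ steps, for all $k\le\ell$.*
2. *$N_{\rm i}(\ell)\ge\Lambda c^{-\ell}N/80$.*
3. *If $\Lambda>c-\sqrt c$, then $N_{\rm i}(\ell)\ge(\ln c)\,c^{1-\ell}N/80$.*

*Proof.* It suffices to consider sets $S$ of size $\lfloor sN\rfloor$. Their number is at most
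$$(e/s)^{sN}\le e^{1.5\Lambda sN}\le e^{2csN}.\tag{S3}$$

Fix $S$ and reveal outgoing links in breadth-first order. We can generate this search from independent Bernoulli($p$) variables that say whether the $i$th processed node links to $v$. For $v\notin S$, let $\tau_v$ be the first successful index, and put
$$\Psi(m)=|S|+|\{v\notin S:\tau_v\le m\}|.$$
The number of nodes reached within $k$ steps is the $k$th iterate of the nondecreasing function $\Psi$ at $|S|$. For fixed $m$, the variable $\Psi(m)-|S|$ is binomial with mean at most $cm$.

(1) Let $m_k=(20-19\cdot2^{-k})c^ksN$. Then $m_{k+1}-cm_k-sN\ge t_k$, where $t_k=9\cdot2^{-k}c^{k+1}sN$. The Chernoff bound gives
$$\Pr[\Psi(m_k)>m_{k+1}]\le\exp\left(-\frac{t_k^2}{2cm_k+t_k}\right)\le e^{-3csN}.$$
A union bound over $k$ and $S$ proves the claim.

(2) For $m\le N$ and large $N$,
$$\Pr[\Psi(m)=N]\le\exp(-0.9Ne^{-cm/N}).\tag{S4}$$
Take $s=\Lambda c^{-\ell}/80$. By (1), at most $\Lambda N/(4c)$ nodes are reached within $\ell-1$ steps. A valid $S$ therefore needs $\Psi(\Lambda N/(4c))=N$, which has probability at most $\exp(-0.9e^{-\Lambda/4}N)$. By (S3), there are at most $\exp(\Lambda^2e^{-\Lambda}N)$ choices of $S$, so w.h.p. none is valid.

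(3) Take $s=(\ln c)c^{1-\ell}/80$. By (1), at most $m=N\ln c/(4c)$ nodes are reached within $\ell-2$ steps. The binomial variable $N-\Psi(m)$ has mean at least $0.9c^{-1/4}N$. It falls below $c^{-1/4}N/2$ with probability at most $\exp(-c^{-1/4}N/20)$. Otherwise, a valid $S$ needs $\Psi(N-c^{-1/4}N/2)=N$, which has probability at most $\exp(-0.9e^{-c+c^{3/4}/2}N)$ by (S4). Both bounds survive the union bound, since $2cs\le c^3e^{-c+\sqrt c}$. ∎

*Proof of Proposition 3.* The lower bound on $N_{\rm i}(\ell)$ is Lemma S1(2). For the upper bound, fix a set of $\lceil4\Lambda c^{-\ell}N\rceil$ nodes. By (S2), the limiting fraction that it does not reach within $\ell$ steps is at most $e^{-\Lambda}$. Add these nodes and the nodes left unmatched by a maximum matching. The result is valid, and (S1) bounds its size.

Now suppose that the linear relaxation has a solution of value below $c^{-\ell}N/200$. Select each $v$ independently with probability $x_v$. W.h.p. at most $c^{-\ell}N/100$ nodes are selected, and by Lemma S1(1) they meet at most $N/5$ balls. But each ball is met with probability at least $1-1/e$, a contradiction. ∎

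## S2 Lower bound for certificates

### S2.1 Selecting representatives from the balls

**Lemma S2.** *There is an absolute constant $K$ with the following property. For $\ell\le h$, there are a prime $q\le c$ and a constant $\eta>0$ such that w.h.p. we can find sets $R,X\subseteq V$ and a family of $(q+1)$-element subsets of $R$, called scopes, satisfying:*

1. *$X$ contains the nodes left unmatched by some maximum matching, and the ball of every node outside $X$ contains a scope.*
2. *The number $Z=|X|+|R|/q$ is at most $KN_{\rm i}(\ell)/\ln c$. If $\Lambda\le c/2$, it is at most $KN_{\rm i}(\ell)/\Lambda$.*
3. *Choose $j\le\eta N$ scopes and a subset of at least three nodes from each. Then at least $3j/4$ nodes lie in exactly one of these subsets.*

*Proof.* Choose $r$, $y$ and a prime $q$ as follows, using Bertrand's postulate.

| Case | Range | $r$ | $y$ | Interval for $q$ |
|---|---|---|---|---|
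| I | $\Lambda\le c/2$ | $\ell$ | $3$ | $[c/40,\ c/20]$ |
| II | $c/2<\Lambda\le c-\sqrt c$ | $\ell$ | $2\ln c$ | $[\sqrt c/(4\ln c),\ \sqrt c/(2\ln c)]$ |
| III | $\Lambda>c-\sqrt c$ | $\ell-1$ | $3$ | $[c/40,\ c/20]$ |

Let $R$ be a fixed set of $\lfloor\min(1,yc^{1-r})N\rfloor$ nodes. Grow a breadth-first forest of depth $r-1$ from $R$ along outgoing links, and let $\pi(u)$ be the root of a forest node $u$. Call $v$ *good* if it has $q+1$ incoming links $u_i\to v$ that are not forest links and start at forest nodes with distinct roots. Fix such links for each good node. Its scope is $\{\pi(u_0),\dots,\pi(u_q)\}$, and all these roots reach $v$ within $r$ steps.

Put into $X$ the nodes left unmatched by a maximum matching. In cases I and II, add all nodes that are not good. In case III, add all nodes without a good predecessor. This gives (1).

(2) Let $z$ be the limiting fraction of nodes in the forest. If $r=1$, then $z=1$. Otherwise, (S2) gives $1-z\le e^{-0.9y}$. A node is good if its neighborhood of radius $r$ is a tree and it has at least $q+2$ predecessors in the forest. Hence the limiting fraction of nodes that are not good is at most
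$$\beta=\Pr[\mathrm{Poisson}(cz)\le q+1].$$

In cases I and III, we have $cz\ge0.9c$ and $q+1\le0.06c$, so
$$\beta\le e^{-0.9c}(e/0.06)^{0.06c}\le e^{-0.6c}.$$
In case III, the limiting fraction without a good predecessor is then at most $e^{-c(1-\beta)}\le2e^{-c}\le2c^{1-\ell}$, because $\ell\le h$. In case II, we have $cz\ge c-1$, so
$$\beta\le e^{2-c}c^{q+1}\le e^{-c+\sqrt c}\le c^{-\ell}.$$

Together with (S1), these estimates show that $Z/N$ is at most an absolute constant times
$$c^{-\ell},\qquad \sqrt c\,(\ln c)^2c^{-\ell},\qquad c^{1-\ell}$$
in the three cases, respectively. Comparison with Lemma S1 proves (2).

(3) Let $\gamma=1/(24(\ell+1))$. For a small enough $\eta'>0$, w.h.p. every set of $m\le\eta'N$ nodes spans at most $(1+\gamma)m$ links. Indeed, the expected number of exceptions is at most
$$\sum_{m\le\eta'N}(eN/m)^m(ecm/N)^{(1+\gamma)m}=o(1).$$
Set $\eta=\eta'/((\ell+1)(q+1))$.

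Suppose that the chosen subsets have total size $t\ge3j$ and that their union has $n$ nodes. Take the $t$ corresponding links $u_i\to v$, together with the forest paths from $\pi(u_i)$ to $u_i$. This subgraph has at most $(\ell+1)t\le\eta'N$ nodes. Its forest part has $n$ components, and at most $j$ nodes lie outside that part. Its number of links minus its number of nodes is therefore at least $t-n-j$. It follows that $t-n-j\le t/24$. The number of nodes in exactly one subset is at least
$$2n-t\ge\tfrac{11}{12}t-2j\ge\tfrac34j.\qquad∎$$

We take $a=1/(3K)$.

*Proof of Proposition 4.* We construct a lift, an idea used for domination in Ref. [10]. The nodes of $\widetilde G$ are the pairs $(v,t)$ with $t\in\mathbb Z_{q+1}$. Each chosen link $u_i\to v$ becomes the links $(u_i,t+i)\to(v,t)$. Every other link $u\to v$ becomes the links $(u,t)\to(v,t)$. This preserves all degrees and all neighborhoods that are trees.

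Every copy $(v,t)$ of a good node is reached from $R\times\{0\}$ within $r$ steps, through the link with $i=-t$. Matchings lift as well. Thus $(X\times\mathbb Z_{q+1})\cup(R\times\{0\})$ is valid, and it contains at most a fraction $Z/N$ of the nodes. ∎

### S2.2 A positive functional

This subsection follows the construction of Refs. [11–13]. We consider functions of $\sigma\in\mathbb F_q^R$, with characters $\chi_\alpha(\sigma)=\exp(2\pi\mathrm i\,\alpha\cdot\sigma/q)$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$. The degree of a function is the largest $|\alpha|$ in its Fourier expansion.

Let $\lambda_0,\dots,\lambda_q$ be pairwise nonproportional nonzero linear forms on $\mathbb F_q^2$. We say that $\sigma$ *satisfies* a scope $(w_0,\dots,w_q)$ if there is $\omega\in\mathbb F_q^2$ with $\sigma_{w_i}=\lambda_i(\omega)$ for all $i$. The kernels of the forms cover the plane, so a satisfied scope contains a node with $\sigma_w=0$.

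A *check* is a nonzero vector supported in one scope and orthogonal to all assignments satisfying that scope. Any two of the forms are linearly independent, so a check has at least three nonzero entries.

Put $J=\eta N$, and call $\alpha$ *derivable* if it is a sum of at most $J/2$ checks. The zero vector is derivable, and so are multiples of derivable vectors. A shortest representation of a vector uses checks from distinct scopes. If it has $j\le J$ terms, Lemma S2(3) gives $|\alpha|\ge3j/4$. This has two consequences:

- **(A)** No derivable vector has $|\alpha|=1$.
- **(B)** If $\alpha,\alpha'$ are derivable and $|\alpha+\alpha'|\le J/4$, then $\alpha+\alpha'$ is derivable.

Define a linear functional by $\widetilde{\mathbb E}\chi_\alpha=1$ for derivable $\alpha$ and $\widetilde{\mathbb E}\chi_\alpha=0$ otherwise.

Let $W\subseteq R$ with $|W|\le J/4$. By (B), the derivable vectors supported in $W$ form a subspace. On functions of $\sigma_W$, the functional is therefore the average over the orthogonal complement $\Omega_W\subseteq\mathbb F_q^W$ of this subspace. We call these consistent uniform distributions the *local distributions*. Every point of $\Omega_W$ satisfies all scopes contained in $W$. By (A), each single coordinate is uniform.

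**Lemma S3.** *Let $|W|\le J/16$, let $\phi$ be a real function of $\sigma_W$ that is nonnegative on $\Omega_W$, and let $f$ be real of degree at most $J/16$. Then $\widetilde{\mathbb E}[\phi f^2]\ge0$.*

*Proof.* By (B), having a derivable difference is an equivalence relation on the vectors with $|\alpha|\le J/8$. For real $\psi$ of degree at most $J/8$, we obtain
$$\widetilde{\mathbb E}[\psi^2]=\sum_{\text{classes }\mathcal C}\Big|\sum_{\alpha\in\mathcal C}\hat\psi(\alpha)\Big|^2\ge0.$$
The indicator $I$ of $\Omega_W$ is an average of characters of derivable vectors supported in $W$. By (B), multiplying $\phi f^2$ by such a character does not change its value under $\widetilde{\mathbb E}$. Hence $\widetilde{\mathbb E}[\phi f^2]=\widetilde{\mathbb E}[(\sqrt{I\phi}\,f)^2]\ge0$. ∎

### S2.3 Proof of Theorem 1

Set $\xi_v=1$ on $X$, $\xi_v=\mathbf 1[\sigma_v=0]$ on $R\setminus X$, and $\xi_v=0$ elsewhere. Substitute $e_{u\to v}=1-\xi_v$ for the links of the matching in Lemma S2(1), and $e_{u\to v}=0$ for all other links. Then $x_v=\xi_v$, so
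$$\widetilde{\mathbb E}\sum_vx_v\le Z.$$
Each link variable is now a binary function of at most one coordinate. Each left-hand side in (1) is a sum of nonnegative functions of single coordinates and at most one term $\sum_{w\in A}\xi_w-1$, where $A$ is a scope. This last term is nonnegative when $A$ is satisfied.

Let $D=\lfloor J/(16(q+2))\rfloor$, and consider a certificate of degree at most $D$ for a bound $b>2Z$. By the choice of $a$, this includes the bounds in the theorem.

We descend its tree at random, maintaining a set $W$ of sampled coordinates and their values $\omega\in\Omega_W$. Initially $W$ is empty. At an internal vertex, condition the local distributions on $\sigma_W=\omega$. If the branching variable is then almost surely constant, follow that value. Otherwise it depends on a coordinate $\sigma_w$ that is not determined. This coordinate is conditionally uniform, since the local distributions are uniform on subspaces. Sample it, add $w$ to $W$, and follow the resulting branch. In such a step, each branch has probability at most $1-1/q$. Stop at a leaf or after $D$ samples.

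The quantity
$$H=\sum_v\widetilde{\mathbb E}[\xi_v\mid\sigma_W=\omega]$$
is a nonnegative martingale starting at or below $Z$. Its final value is thus at least $b$ with probability less than $1/2$.

We claim that $H\ge b$ whenever we stop at a leaf. Let $I=\mathbf 1[\sigma_W=\omega]$, and let $\Phi$ be the difference of the two sides of (2). Each monomial of $\Phi$ involves at most $3D$ coordinates, so its product with $I$ is evaluated in a local distribution. There, the variables fixed along the branch take their fixed values almost surely on $I=1$. We may therefore substitute these values without changing $\widetilde{\mathbb E}[I\Phi]$. After the substitution, $\Phi$ vanishes on all binary vectors, so $\widetilde{\mathbb E}[I\Phi]=0$.

Each $I\Pi_i$ expands into terms that involve at most $D+(q+1)D\le J/16$ coordinates and are nonnegative on the corresponding set $\Omega$. Lemma S3 gives $\widetilde{\mathbb E}[I\Pi_if_i^2]\ge0$. Since $\widetilde{\mathbb E}I>0$, the claim follows.

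Consequently, the descent makes $D$ samples with probability greater than $1/2$. It does so and ends at any particular vertex with probability at most $(1-1/q)^D$. The tree thus has at least $\frac12(1-1/q)^{-D}$ vertices, which proves the theorem for a small enough $\delta$. ∎

## S3 Analysis of the exact algorithm

In this section, $g=\ell-h\ge3$. Connectedness ignores link directions, and implied constants may depend on $c$ and $\ell$.

Let $u_j$ be the limiting probability that no source reaches a given node within $j$ steps. Then $u_0=1-e^{-c}$ and $u_{j+1}=e^{-c}(e^{cu_j}-1)$. Applying (S2) to $1-u_j$, and using $c^he^{-c}\ge1$, gives
$$u_h\le0.38,\qquad u_{h+1}\le e^{-0.6c},\qquad u_{j+1}\le2ce^{-c}u_j\quad(j>h).\tag{S5}$$
Since $c^h\le ce^c$, it follows that
$$c^{2\ell}u_\ell\le c^4e^{1.4c}(2c^3e^{-c})^{g-1}\le4c^{10}e^{-0.6c}.\tag{S6}$$

### S3.1 The matching problem after leaf removal

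**Lemma S4.** *The following hold w.h.p.*

1. *$|P|\le|L|<N/40$.*
2. *Every $Y\subseteq V\setminus L$ with $|Y|\le N/4$ satisfies $|\Gamma(Y)\setminus P|\ge|Y|$.*
3. *All but $o(N)$ nodes of $V\setminus L$ can be matched to predecessors outside $P$.*

*Proof.* (1) Except with probability at most $4^Ne^{-cN/1600}$, every set of at least $N/40$ nodes sends a link to every set of at least $N/40$ nodes. If $|P|$ ever reached $\lceil N/40\rceil$, the partners would receive no link from the complement of the current $P$. Thus $|P|<N/40$. As $L$ receives no link from $V\setminus P$, we also have $|L|<N/40$.

(2) Condition on $P$, $L$ and the links into $L$. The predecessor sets of the other nodes are independent, each conditioned only on having at least two members outside $P$. For such a node, the probability that these members all lie in a given set of $j\le N/4$ nodes is at most $e^{-c/2}(cj/N)^2$. The probability of a violation is therefore at most
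$$\sum_{1\le j\le N/4}\binom N{j+1}\binom Nj\left(\frac{e^{-c/2}c^2j^2}{N^2}\right)^{j+1}\le\sum_{j\ge1}\frac jN\left(c^2e^{2-c/2}\right)^{j+1}=o(1).$$

(3) We use the symmetry under link reversal, as in Refs. [16,17]. By the deficiency form of Hall's theorem, $N_{\rm M}=\max_Y(|Y|-|\Gamma(Y)|)$. Let $N'$ be the same maximum restricted to $|Y|\le N/4$.

If $Y$ attains $N_{\rm M}$, then $V\setminus\Gamma(Y)$ sends no link to $Y$, so it attains $N_{\rm M}$ in the reversed network. By the property used in (1), one of these two sets has at most $N/4$ nodes. The reversed network has the same distribution as $G$, so $\Pr[N'=N_{\rm M}]\ge1/2-o(1)$. Changing one predecessor set changes each maximum by at most one. The bounded differences inequality now gives $N_{\rm M}-N'=o(N)$ w.h.p.

Let $\Delta$ be the number of nodes missed by a maximum matching of $V\setminus L$ to predecessors outside $P$. The partners match all of $P$ to $L$, and $\Gamma(L)=P$, so $N_{\rm M}=|L|-|P|+\Delta$. For $|Y|\le N/4$, part (2) gives
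$$|Y|-|\Gamma(Y)|\le|Y\cap L|-|\Gamma(Y\cap L)|\le|L|-|P|.$$
Hence $\Delta\le N_{\rm M}-N'=o(N)$. ∎

### S3.2 Size of the clusters

Let $d(v)$ be the directed distance from the sources to $v$, possibly infinite. Give $v$ the *weight* $0.9$ if $d(v)\ge h+3$, the weight $0.6$ if $d(v)=h+2$, and weight zero otherwise.

**Lemma S5.** *For every fixed $\kappa$, w.h.p. every connected set $F$ of $m\ge\ln N$ nodes has the following properties.*

1. *At most $9cm$ links touch $F$.*
2. *If $m\le N/2$, at most $m/100$ nodes of $F$ have all their predecessors in $F$.*
3. *If $m\le\kappa\ln N$, then $F$ spans at most $m+O_\kappa(1)$ links.*
4. *If $m\le\kappa\ln N$, then $F$ has total weight at most $1.1\,m(\ln c)/c$.*

*Proof.* The expected number of trees with $m$ nodes in $G$ is at most
$$\binom Nm m^{m-2}(2p)^{m-1}\le N(2ec)^m\le(15c)^m.$$
We condition on the presence of one spanning tree of $F$ and multiply the probability of a violation by this bound.

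For (1), at least $8cm$ further links touch $F$ with probability at most $(e/4)^{8cm}\le e^{-3cm}$. For (2), the probability is at most $2^me^{-cm/200}$. For (3), there are $t$ further links inside $F$ with probability at most $(m^2p)^t$, and we take $t$ to be a large constant. In each case, the sum over $m$ tends to zero.

For (4), fix one of the $3^m$ possible assignments of weights, and treat the nodes $w$ of positive assigned weight in turn. Let $j=h$ for weight $0.6$ and $j=h+1$ for weight $0.9$. Search backwards from the predecessors of $w$, to distance $j$ from them, revealing predecessor sets. Skip nodes of $F$ and nodes whose predecessor sets have already been revealed. Stop after examining $T$ nodes, where $T$ is a large constant. If the assigned weight is correct, the search finds no source.

Only $O(\ln N)$ nodes are excluded from a search. Uniformly over the earlier outcomes, it therefore converges to the truncated search on the Poisson tree. Without truncation, that search finds no source with probability $e^{-c(1-u_j)}$. By (S5), this is strictly less than $e^{-c\theta}$, where $\theta$ is the assigned weight. For large $T$ and $N$, the conditional probability of finding no source is thus at most $e^{-c\theta}$.

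An assignment of total weight above $1.1\,m(\ln c)/c$ is consequently correct with probability at most $c^{-1.1m}$. Finally, $\sum_{m\ge\ln N}(45c)^mc^{-1.1m}=o(1)$. ∎

**Lemma S6.** *W.h.p., for every cluster $C$, the set $C\cup\Gamma(C)$ lies in a connected set of $O(\ln N)$ nodes.*

*Proof.* For a block $Y$, the set $Y\cup\Gamma(Y)$ is connected and has at most $2|Y|\le N/20$ nodes. At least half of them have all their predecessors in the set. By Lemma S5(2), it has fewer than $\ln N$ nodes.

For each $v\in U$, fix a backward walk $v=w_0\leftarrow\dots\leftarrow w_{g-1}$. It exists because $d(w_i)\ge\ell+1-i>0$. If its nodes are distinct, their total weight is at least $0.9(g-1)+0.6\ge0.8g$. A walk that repeats a node starts within bounded distance of a cycle of bounded length. The expected number of such starting nodes is $O(1)$, so w.h.p. there are at most $\ln\ln N$.

Let $C$ be a cluster that is not a single block without a ball. Choose a maximal subset $U^*\subseteq U\cap C$ whose members have pairwise undirected distance greater than $2g$. Their walks are disjoint. Every node of a ball in $C$ is within undirected distance $\ell+2g$ of $U^*$.

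Since blocks are disjoint, one passes through $C$ from ball to ball either directly or through a single block. We can therefore order $U^*$ so that each member after the first is joined to an earlier one in one of two ways:

- by an undirected path of length at most $2\ell+4g$;
- by two undirected paths of length at most $\ell+2g$ that end in the same block $Y$.

Grow a connected set $F$ in this order. At each step, add the new member, its walk, the connecting paths, and $Y\cup\Gamma(Y)$ if a block is used.

Suppose that $F$ reaches $\ln N$ nodes. At the first such moment it has $m\le3\ln N$ nodes. If $k$ members have been added and the blocks used contain $j$ nodes in total, then
$$m\le k(2\ell+5g)+2j=k(2h+7g)+2j.$$
Lemma S5(2) gives $j\le m/100$. The weight of $F$ is thus at least
$$0.8g\left(\frac{0.98\,m}{2h+7g}-\ln\ln N\right)\ge\frac{2.35\,m}{2h+21}-o(m)>1.1\,m\,\frac{\ln c}{c},$$
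where we used $g\ge3$. This contradicts Lemma S5(4). Hence the final set $F\supseteq U^*$ has fewer than $\ln N$ nodes.

Adding all neighbors to a connected set of size $O(\ln N)$ leaves it of size $O(\ln N)$. This follows from Lemma S5(1), after first enlarging the set to $\lceil\ln N\rceil$ nodes if it is smaller and its component permits. Thus the set $F'$ of nodes within undirected distance $\ell+2g$ of $F$ has size $O(\ln N)$.

Add all blocks that meet $F'$, together with their predecessors. The resulting connected set $F''$ contains $C$ and has at most $N/2$ nodes. By Lemma S5(2), either $|F''|<\ln N$ or $|F''|\le|F'|+|F''|/50$. Adding the neighbors of $F''$ completes the proof. ∎

### S3.3 Proof of Theorem 2

**Step 2 succeeds.** Let $Q$ be the set of nodes that lie in no ball of an uncovered node and have a predecessor of out-degree at least three. Comparison with a branching process gives $\mathbb E|B(v)|^2\le4c^{2\ell}$. By the Cauchy–Schwarz inequality and (S6), the expected fraction of nodes in balls of uncovered nodes is at most $2c^\ell\sqrt{u_\ell}+o(1)<1/100$. The limiting fraction without a predecessor of out-degree at least three tends to zero as $c$ grows. By local convergence, $|Q|\ge0.9N$ w.h.p.

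A *spur* is a directed path $v_0\to\dots\to v_{\ell+1}$ whose nodes touch exactly one further link, its *exit* $v_\ell\to w$, where $w\in Q$. The nodes of a spur lie outside $Q$. There are w.h.p. at least $\varepsilon N$ spurs, for some $\varepsilon>0$. To see this, take such a path and its exit, and add a source pointing to $w$ and to two new nodes. This finite tree contains a spur and occurs as a component with positive density.

Now redirect the exits of all spurs to arbitrary nodes of $Q$. This has no effect on the following objects.

- Out-degrees do not change. Neither do the sources, since each node of $Q$ keeps its predecessor of out-degree at least three.
- A path from a source that uses an exit has more than $\ell$ links, so $U$ does not change. No link into a ball of an uncovered node is altered, so these balls and $Q$ do not change.
- The spurs do not change, since they are determined by $Q$, the out-degrees and the links into $V\setminus Q$.
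- Leaf removal may begin by adding every $v_\ell$ to $P$, with partner $v_{\ell+1}$. After that it ignores the exits. Thus $P$, $L$ and the links from $V\setminus P$ do not change.

All redirections have the same number of links and hence the same probability. Conditional on everything except their targets, the exits therefore point to independent uniform nodes of $Q$.

Start with the links from $V\setminus P$ to $V\setminus L$, and add the exits one at a time. As long as $V\setminus L$ cannot be matched with the available links, choose an inclusion-minimal subset $Y$ that cannot be matched. By Lemma S4(2) and Hall's theorem, $|Y|>N/4$. Each $w\in Y$ is missed by some maximum matching, because $Y\setminus\{w\}$ extends to a largest matchable set, which cannot contain $w$. The next exit comes from a new predecessor and points into $Y$ with probability at least $1/4-1/10$. When it does, the maximum matching grows by one. Only $o(N)$ successes are needed by Lemma S4(3), and there are at least $\varepsilon N$ trials. Thus w.h.p. all of $V\setminus L$ is matched.

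Consider a spur whose exit points outside $L$. Each of $v_1,\dots,v_{\ell+1}$ is a block by itself, and the only ball of an uncovered node that meets them is $B(v_{\ell+1})$. These nodes form a cluster, in which Step 1 selects $v_{\ell+1}$. The matching of $L\setminus S$ therefore does not use $v_\ell$ as a predecessor. As it uses only predecessors in $P$, it can be combined with the matching of $V\setminus L$. Hence $V\setminus S$ is matchable.

**Running time.** W.h.p. there are $O(N)$ links, and leaf removal and breadth-first searches find the clusters in linear time. By Lemmas S5(3) and S6, the subgraph induced by $C\cup\Gamma(C\cap L)$ is a forest plus $O(1)$ links, so it has bounded treewidth. These subgraphs have total size $O(N)$.

On labeled graphs of bounded treewidth, a smallest node set satisfying a fixed monadic second-order formula, with quantification over node and link sets, can be found in linear time [19]. For fixed $\ell$, both the existence of a matching and the ball conditions have this form. Step 1 thus takes time $O(N)$. Step 2 takes time $O(N^{3/2})$ with the Hopcroft–Karp algorithm [20].

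**The certificate.** For a cluster $C$, take from (1) the first constraint for the nodes of $C$, the second for those of $\Gamma(C)$, and the third for those of $U\cap C$. They involve $O(\ln N)$ variables, by Lemmas S5(1) and S6. On binary vectors, they imply that $\Phi_C=\sum_{v\in C}x_v-|S\cap C|$ is nonnegative.

For each assignment $\omega$ of these variables, let $I_\omega$ be its indicator polynomial, which has degree $O(\ln N)$. Then $\Phi_C=\sum_\omega\Phi_C(\omega)I_\omega^2$ on binary vectors. If $\Phi_C(\omega)<0$, one of the chosen left-hand sides $\Pi$ is negative at $\omega$, and we rewrite the term as $[\Phi_C(\omega)/\Pi(\omega)]\,\Pi I_\omega^2$. All coefficients are now nonnegative. Summing over the clusters, and adding $x_v$ for the nodes in no cluster, gives (2) with $b=|S|=N_{\rm i}(\ell)$. ∎
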